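# Koopman Projection Errors: A Short Proof by an Orthogonal Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman forecasts are computed on a finite-dimensional space of observables, and they drift from the true evolution when that space is not invariant. Conradie, Boullé, Loiseau, Brunton, and Colbrook recently gave two multi-step bounds on this drift, valid for any dictionary. Their proof passes through an operator identity that compares the compression of a power with the power of a compression. We prove both bounds, with the same constants, in a few lines and with no auxiliary lemma. The forecast error satisfies a one-step recursion whose two terms are orthogonal. Iterating the squared norms gives the first bound, and iterating the vectors gives the second.

## 1. Introduction

The Koopman operator describes a nonlinear system through its linear action on observables [5]. Methods such as Extended Dynamic Mode Decomposition (EDMD) [10] compress this operator to the span of a finite dictionary, and the Koopman mode decomposition (KMD) forecasts with powers of the compression. Even with unlimited data, each step discards whatever leaves the span.

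Conradie et al. [2, Theorem 4.1] bound the resulting *projection error* in terms of the distances from the exact orbit to the span. Their forecasting certificates, pointwise estimates, and dictionary learning are built on this theorem. Its proof expands the error over the whole forecast horizon before estimating it, which raises a question:

> *Can both multi-step bounds be read off from a single time step?*

We show that they can, provided that the step is split so that the new error is orthogonal to the inherited one. The proof uses only linearity, Pythagoras' theorem, and the triangle inequality. These tools are classical, and the contribution is a shorter route to the same theorem.

Section 2 fixes notation and reviews earlier work. Section 3 gives the proof, compares it with the original, and closes with two examples on which the proof does not depend.

## 2. Projected dynamical systems

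### 2.1. The Koopman operator and its compression

For a map $F:\mathcal X\to\mathcal X$, the Koopman operator is $\mathcal Kg=g\circ F$, acting on a Hilbert space $\mathcal H$ of observables. We never use its composition structure, so $\mathcal K$ may be any bounded linear operator on $\mathcal H$. Remark 3.2 covers unbounded operators.

Let $\mathcal V_N\subset\mathcal H$ be the span of a finite dictionary, let $P:\mathcal H\to\mathcal H$ be the orthogonal projection onto it, and set

$$
Q=I-P,\qquad T=P\mathcal K .
$$

The Galerkin forecast of $g\in\mathcal V_N$ after $n$ steps is $T^ng$.

In [2], the projections are written as maps $\mathcal P_{\mathcal V_N}:\mathcal H\to\mathcal V_N$ and $\mathcal Q_{\mathcal V_N}:\mathcal H\to\mathcal V_N^\perp$, whose adjoints are the inclusions. For $g\in\mathcal V_N$, the quantities appearing there are therefore

$$
\begin{aligned}
\mathcal P_{\mathcal V_N}^*(\mathcal P_{\mathcal V_N}\mathcal K\mathcal P_{\mathcal V_N}^*)^ng&=T^ng,
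&\qquad \|\mathcal P_{\mathcal V_N}\mathcal K\|&=\|T\|,\\
\|\mathcal Q_{\mathcal V_N}\mathcal K^k\mathcal P_{\mathcal V_N}^*g\|&=\|Q\mathcal K^kg\|,
&\qquad (\mathcal P_{\mathcal V_N}^*\mathcal P_{\mathcal V_N}\mathcal K)^j&=T^j.
\end{aligned}
\tag{2.1}
$$

### 2.2. Related methods

*Koopman forecast errors.* Korda and Mezić [4] prove convergence of finite-horizon forecasts as the dictionary grows. For a fixed dictionary, iterating a one-step estimate is standard [1, Section 3.3], [11, Lemma 4.1], [13]. Schurig et al. [7, proof of Proposition 2] use a linear recursion for the error of the lifted state. These arguments are driven by one-step residuals of the model, whereas the bounds below involve the distances from the exact iterates to $\mathcal V_N$. Section 3.3.1 shows that the distinction matters. The only earlier proof of these bounds that we know is the one in [2].

*Projected fixed-point equations.* Outside the Koopman literature, the closest idea comes from approximate dynamic programming. If $x=Ax+b$ and $\bar x=P(A\bar x+b)$, then

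$$
x-\bar x=Qx+PA(x-\bar x).
$$

When $\|PA\|<1$, Pythagoras' theorem gives $\|x-\bar x\|^2\le\|Qx\|^2/(1-\|PA\|^2)$. This argument goes back to Tsitsiklis and Van Roy [8, 9], and Yu and Bertsekas [12] refined it. Our proof is its finite-horizon counterpart, which needs no contraction hypothesis.

*Model reduction and time stepping.* Splitting an error into components inside and orthogonal to the trial space is familiar from the analysis of proper orthogonal decomposition [6]. Transporting local errors with the approximate propagator is the classical "Lady Windermere's fan" argument [3].

## 3. Error bounds from a single time step

### 3.1. Splitting the forecast error

By (2.1), the following statement is exactly [2, Theorem 4.1].

**Theorem 3.1 (KMD projection error).** *Let $g\in\mathcal V_N$ and $n\in\mathbb N$. Then*

$$
\|\mathcal K^ng-T^ng\|\le\Bigg(\sum_{j=0}^{n-1}\|T\|^{2j}\,\|Q\mathcal K^{n-j}g\|^2\Bigg)^{1/2}
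\tag{3.1}
$$

*and*

$$
\|\mathcal K^ng-T^ng\|\le\sum_{j=0}^{n-1}\|T^j\|\,\|Q\mathcal K^{n-j}g\|.
\tag{3.2}
$$

*Proof.* Put $e_k=\mathcal K^kg-T^kg$, so that $e_0=0$. For $k\ge1$ we have $\mathcal K^kg=Q\mathcal K^kg+T\mathcal K^{k-1}g$. Subtracting $T^kg$ gives

$$
e_k=Q\mathcal K^kg+Te_{k-1}.
\tag{3.3}
$$

The first term lies in $\mathcal V_N^\perp$ and the second in $\mathcal V_N$, so

$$
\|e_k\|^2\le\|Q\mathcal K^kg\|^2+\|T\|^2\|e_{k-1}\|^2.
\tag{3.4}
$$

Iterating (3.4) from $k=n$ down to $k=1$ gives (3.1). Iterating (3.3) gives $e_n=\sum_{j=0}^{n-1}T^jQ\mathcal K^{n-j}g$, and taking norms gives (3.2). $\square$

*Remark 3.2 (Scope).* Replacing $\mathcal K$ by $\mathcal K^*$ gives the Perron–Frobenius version used on reproducing kernel Hilbert spaces in [2, Section 4.3]. The proof also applies to an unbounded $\mathcal K$ whose domain $\mathcal D$ contains $\mathcal V_N$ and $g,\dots,\mathcal K^{n-1}g$, as long as the norm $\|T\|$, taken over $\mathcal D$, is finite. Indeed, $T$ maps $\mathcal D$ into $\mathcal V_N\subset\mathcal D$, and both $e_k$ and $Q\mathcal K^kg$ lie in $\mathcal D$ for $k<n$.

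### 3.2. Comparison with the original proof

In our notation, the proof in [2] has four stages.

1. An induction on operators [2, Lemma 4.2] establishes
$$
P\mathcal K^nP-(P\mathcal KP)^n=\sum_{j=1}^{n-1}T^jQ\mathcal K^{n-j}P .
$$
2. This identity describes only $Pe_n$, so the component $Qe_n$ is added back to obtain an expansion of $e_n$.
3. The triangle inequality applied to the expansion gives (3.2).
4. The leading term of the expansion is split off by orthogonality. The tail is factored and reindexed as a shorter sum of the same form, and repeating this gives (3.1).

The expansion of $e_n$ thus appears in [2], and so does (3.4), written there as an inequality between two such sums. The simplification is that the recursion reached in stage 4 follows from the definition of $e_k$ by one subtraction. Starting from it removes the operator lemma, the reassembly of the two components, and the reindexing. The bound (3.1) then needs no expansion of the error at all, and the only induction left in either bound is the unrolling of a first-order recurrence.

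### 3.3. Examples

#### 3.3.1. Why the choice of splitting matters

The residual-based arguments in [11, 13] rest on the other natural splitting of a time step,

$$
e_k=Q\mathcal KT^{k-1}g+\mathcal Ke_{k-1}.
\tag{3.5}
$$

Its two terms need not be orthogonal, and the analogue of (3.1) with these residuals is false.

To see this, let $F(x)=x+\pi/4$ on $\mathbb R/2\pi\mathbb Z$, and let $\mathcal H$ be $L^2$ of normalized Lebesgue measure. Take $g=\sqrt2\cos x$, $h=\sqrt2\sin x$, and $\mathcal V_N=\operatorname{span}\{g\}$. Then $\|\mathcal K\|=\|T\|=1$ and

$$
\mathcal Kg=(g-h)/\sqrt2,\qquad \mathcal K^2g=-h,\qquad Tg=g/\sqrt2,\qquad e_2=-h-g/2 .
$$

Hence $\|e_2\|^2=5/4$, while (3.1) gives $\|e_2\|^2\le 1+1/2$. The two squared residuals in (3.5) sum to only $1/2+1/4$. This agrees with the observation in [2, Section 4.4.2] that the first-order surrogates used there, which are built from these residuals, can fall below the true error.

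#### 3.3.2. Optimality of the first bound

The only estimate behind (3.1) is $\|Te_{k-1}\|\le\|T\|\|e_{k-1}\|$, which makes extremal cases easy to construct. The example in [2, Section 4.4.1] attains equality with one nonzero term in the sum. In fact, equality is possible for any prescribed positive values $\|T\|=\alpha$ and $\|Q\mathcal K^kg\|=\delta_k$, $1\le k\le n$, where $n\ge2$.

Let $v_1,\dots,v_n,w_1,\dots,w_n$ be an orthonormal basis of $\mathbb C^{2n}$, and let $\mathcal V_N=\operatorname{span}\{v_1,\dots,v_n\}$. Set $s_0=0$, $g=f_0=v_1$, and

$$
s_k=(\delta_k^2+\alpha^2s_{k-1}^2)^{1/2},\qquad f_k=\alpha s_{k-1}v_k+\delta_kw_k,\qquad 1\le k\le n .
$$

The vectors $f_0,\dots,f_n$ are nonzero and mutually orthogonal, and $\|f_k\|=s_k$ for $k\ge1$. Define $\mathcal Kf_k=f_{k+1}$ for $0\le k<n$, and let $\mathcal K$ vanish on $\{f_0,\dots,f_{n-1}\}^\perp$. This matrix represents the Koopman operator of $x\mapsto\mathcal K^\top x$ on linear observables.

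We have $Tf_0=0$ and $T(f_k/s_k)=\alpha v_{k+1}$ for $1\le k<n$, so $\|T\|=\alpha$. Moreover, $Q\mathcal K^kg=\delta_kw_k$ and $e_n=f_n$. Therefore

$$
\|e_n\|^2=s_n^2=\sum_{j=0}^{n-1}\alpha^{2j}\delta_{n-j}^2,
$$

which is equality in (3.1).

## 4. Conclusion

Both projection error bounds of Conradie et al. follow from the identity $e_k=Q\mathcal K^kg+P\mathcal Ke_{k-1}$. At each step, the error is the orthogonal sum of the part of the exact iterate that the dictionary cannot represent and the projected image of the previous error. Section 3.3.2 shows that any improvement of the first bound must use more information than $\|P\mathcal K\|$ and the distances from the orbit to $\mathcal V_N$.
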